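\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\E}{\mathsf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Stopper vs.\ singular-controller games with measurable coefficients]
{Stopper vs.\ singular-controller games with measurable coefficients and a cone of control directions}
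\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite-horizon zero-sum games between a stopper and a singular controller who can only push the state along a closed convex cone $K$. The drift, the diffusion matrix and the running payoff are merely Borel, and the diffusion matrix is required to be locally uniformly positive only on the dual cone of $K$. The game is posed in weak form, so the controller chooses the law of the controlled process. We assume weak solvability of the uncontrolled equation, coefficients of linear growth, non-negative payoffs of polynomial growth, a positive marginal cost depending continuously on time, and a continuous stopping payoff that satisfies the gradient constraint. We prove that the game has a continuous value and that the first entry time into the contact set is optimal for the stopper. The value is locally H\"older continuous if the cost and the stopping payoff are. For constant diffusion matrices and zero drift, our non-degeneracy condition is also necessary for the value to be continuous for all such payoffs.
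\end{abstract}

\maketitle

\section{Introduction}

In a stopper vs.\ singular-controller game, one player shifts a diffusion $X$ in $\R^d$ by a process of finite variation and is charged in proportion to that variation. The other player ends the game, and collects the charges together with a running payoff $h$ and a stopping payoff $g$. We consider games in which the shifts must belong to a closed convex cone $K$. We ask how much noise, and how much regularity of the data, is needed for a continuous value and an optimal stopping rule to exist.

Bovo, De Angelis and Issoglio \cite{BDI} treated $K=\R^d$ with smooth data and non-degenerate noise. Bovo, De Angelis and Palczewski then obtained two extensions. In \cite[Thm.~2.3]{BDP1} the cone is a proper subspace and the noise is non-degenerate in all directions. In \cite[Thm.~2.3]{BDP2} the noise may degenerate, but $K=\R^d$. Both theorems require $C^1$ Lipschitz coefficients, a further structural or growth condition on the diffusion coefficient, continuous payoffs of strictly sublinear growth and a non-increasing marginal cost. Faster growth is allowed in \cite[Sec.~5]{BDP2} for smoother payoffs. The stopping rule found in these two papers monitors both $X$ and its left limits.

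We show that the two theorems are cases of a single one, in which \emph{the noise has to be non-degenerate only on the dual cone of $K$}. If $K$ is a subspace, only the uncontrolled coordinates need noise. If $K$ is an orthant, one Brownian motion can be enough in any dimension. Under this condition, the drift, the diffusion coefficient and the running payoff need no regularity beyond measurability. The payoffs may grow polynomially and the cost need not be monotone. We keep the linear growth of the coefficients, the signs of the payoffs, the continuity of the cost and of $g$, and the gradient constraint on $g$.

The conclusions are also stronger (Theorem \ref{thm:main}). The value is locally H\"older continuous in all variables if $g$ and the cost are, and the ordinary entry time into the contact set is optimal, so left limits need not be monitored. For constant diffusion matrices and zero drift the non-degeneracy condition is sharp (Proposition \ref{prop:sharp}).

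With measurable coefficients even uniqueness in law can fail \cite{Na}. We therefore let the controller choose a weak solution, and we assume that the uncontrolled equation has one. For Lipschitz coefficients and continuous $h$, the resulting value is that of the game on any fixed probability space (Proposition \ref{prop:strong}). In this way we recover the two theorems quoted above. Throughout, the stopper may react to the controlled path, as in \cite[Rem.~2.5]{BDP1}.

Our main step is an oscillation estimate for the value. It follows the scheme of Krylov and Safonov \cite{KS}, with two additions. First, we subtract the accumulated control from the state and use the control cost to pay for this change. A related comparison, between a point and the target of a jump from it, is used for impulse control by Guo and Wu \cite{GW}. Second, we prove a hitting estimate for It\^o processes that are non-degenerate only on a cone.

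The study of these games began in dimension one with Hernandez-Hernandez, Simon and Zervos \cite{HSZ}. Saddle points, absorption and $C^1$ regularity in one-dimensional models are treated in \cite{BD1,BD2,BM}. For games with classical controls see \cite{KZ,NZ} and the recent paper \cite{Pe}, which assumes Lipschitz coefficients. Our approximate hitting times follow \cite{KZ}, and our conditioning and pasting of laws follow \cite{SV,ET,NZ}. Single-agent problems with classical controls and measurable coefficients are studied in \cite{Cr,DW}. The results for classical controls do not cover controls of finite variation.

Section \ref{sec:setting} contains the model and the results. Section \ref{sec:prop} provides dynamic programming inequalities and the hitting estimate. In Section \ref{sec:value} we prove regularity of the value and optimality of the stopping rules. Two appendices deal with games on a fixed probability space.

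\section{Setting and main results}\label{sec:setting}

Fix $T\in(0,\infty)$ and a closed convex cone $K\subseteq\R^d$. Its dual cone is
\[
K^*\coloneqq\{e\in\R^d:\langle e,z\rangle\ge0\text{ for all }z\in K\}.
\]
The setting of \cite{BDP1} is $K=\R^{d_0}\times\{0\}$, for which $K^*=\{0\}\times\R^{d-d_0}$. We write $\R^{d+1}_{0,T}=[0,T]\times\R^d$.

Let $\Xi$ be the set of c\`adl\`ag paths $\xi:[0,T]\to\R^d$ of finite variation whose increments belong to $K$, including the initial jump from $\xi_{0-}=0$. Let $\nu_s$ be the variation of $\xi$ on $[0,s]$, again including that jump. Thus $\ud\xi=n\,\ud\nu$ with $n\in K$ and $|n|=1$. Given Borel functions $b:\R^{d+1}_{0,T}\to\R^d$ and $\kappa:\R^{d+1}_{0,T}\to\R^{d\times d'}$, we put $a=\kappa\kappa^\top$ and consider weak solutions of
\begin{equation}\label{eq:sde}
\ud X_s=b(s,X_s)\,\ud s+\kappa(s,X_s)\,\ud W_s+\ud\xi_s,\qquad s\in[t,T],\quad X_{t-}=x.
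\end{equation}

To be precise, let $(U,\xi)$ be the canonical process on the standard Borel space $\Omega=C([0,T];\R^d)\times\Xi$, let $(\cF_s)$ be its natural filtration, and put
\[
X\coloneqq U+\xi,\qquad X_{s-}\coloneqq U_s+\xi_{s-}.
\]
Let $m=\max\{2,\beta\}$, where $\beta$ is the growth exponent in Assumption \ref{ass:pay} below. The class $\cA_{t,x}$ of admissible controls consists of the probability measures $\PP$ on $\Omega$ such that:
\begin{itemize}
\item[(A1)] $U_s=x$ for $s\le t$ and $\nu_{t-}=0$, $\PP$-a.s.;
\item[(A2)] $M_s\coloneqq U_s-x-\int_t^sb(u,X_u)\,\ud u$, $s\in[t,T]$, is a local martingale with quadratic covariation $\int_t^sa(u,X_u)\,\ud u$;
\item[(A3)] $\E^\PP[\nu_T^m]<\infty$.
\end{itemize}
For $\beta\le2$, (A3) is the integrability condition of \cite{BDP1}. We call $\PP$ \emph{uncontrolled} if $\PP(\nu_T=0)=1$.

Let $\cT^0_t$ be the set of $(\cF_{s+})$-stopping times with values in $[t,T]$. The stopper chooses from the set $\cT_t$ of maps $\tau:\Omega\to[t,T]$ which, under each probability measure, agree a.s.\ with an element of $\cT^0_t$. By the d\'ebut theorem, $\cT_t$ contains the entry times used below. For a discount rate $r\ge0$, the controller pays on average
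\[
\cJ_t(\PP,\tau)=\E^\PP\Big[e^{-r(\tau-t)}g(\tau,X_\tau)+\int_t^\tau e^{-r(s-t)}h(s,X_s)\,\ud s+\int_{[t,\tau]}e^{-r(s-t)}f(s)\,\ud\nu_s\Big].
\]
The lower and upper values are
\[
\underline v(t,x)=\sup_{\tau\in\cT_t}\inf_{\PP\in\cA_{t,x}}\cJ_t(\PP,\tau),\qquad
\overline v(t,x)=\inf_{\PP\in\cA_{t,x}}\sup_{\tau\in\cT_t}\cJ_t(\PP,\tau).
\]
When they coincide, their common value $v$ is the value of the game.

\begin{assumption}[Dynamics]\label{ass:dyn}
The Borel functions $b$ and $\kappa$ satisfy the following conditions.
\begin{itemize}
\item[(i)] $|b(t,x)|+|\kappa(t,x)|\le C_0(1+|x|)$ for some constant $C_0$.
\item[(ii)] For every $R>0$ there is $\lambda_R>0$ such that
\[
\langle e,a(t,x)e\rangle\ge\lambda_R|e|^2\qquad\text{for all }e\in K^*,\ t\in[0,T],\ |x|\le R.
\]
\item[(iii)] Every $\cA_{t,x}$ contains an uncontrolled law.
\end{itemize}
\end{assumption}

\begin{assumption}[Payoffs]\label{ass:pay}
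The functions $f:[0,T]\to(0,\infty)$ and $g:\R^{d+1}_{0,T}\to[0,\infty)$ are continuous, $h:\R^{d+1}_{0,T}\to[0,\infty)$ is Borel, and:
\begin{itemize}
\item[(i)] $g(t,x)+h(t,x)\le C_1(1+|x|^\beta)$ for some $C_1$ and some $\beta\in[0,\infty)$;
\item[(ii)] $g(t,x)\le g(t,x+z)+f(t)|z|$ for all $(t,x)$ and all $z\in K$.
\end{itemize}
\end{assumption}

Assumption \ref{ass:dyn}(iii) asks for weak existence only. Given (i), it holds for continuous coefficients by Skorokhod's theorem. It holds for bounded Borel coefficients with uniformly elliptic $a$ by \cite[Thm.~2.6.1]{K80}. Freezing the first $d_0$ coordinates, one sees that it also holds for bounded Borel coefficients whose first $d_0$ rows vanish, if the remaining block of $a$ is uniformly elliptic. An example of (ii) with noise of rank one is given by $K=[0,\infty)^d$, $d'=1$ and any $\kappa$ whose entries are bounded below by a positive constant.

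\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:dyn} and \ref{ass:pay} hold. Then $\underline v=\overline v=:v$, and:
\begin{itemize}
\item[(i)] $v$ is continuous on $\R^{d+1}_{0,T}$.
\item[(ii)] $g(t,x)\le v(t,x)\le c(1+|x|^\beta)$ for some $c>0$, and $v(T,\cdot)=g(T,\cdot)$.
\item[(iii)] $v(t,x)\le v(t,x+z)+f(t)|z|$ for all $(t,x)$ and all $z\in K$.
\item[(iv)] Suppose that $f$ is non-increasing or H\"older continuous. Then $v$ is locally H\"older continuous on $\{v>g\}$. If also $g$ is locally H\"older continuous, then so is $v$ on all of $\R^{d+1}_{0,T}$.
\end{itemize}
Moreover, let
\[
\tau_*=\inf\{s\ge t:v(s,X_s)=g(s,X_s)\},\qquad
\sigma_*=\inf\{s\ge t:v(s,X_{s-})=g(s,X_{s-})\},
\]
and $\theta_*=\tau_*\wedge\sigma_*$. Both $\theta_*$ and $\tau_*$ are optimal for the stopper:
\begin{equation}\label{eq:opt}
v(t,x)\le\cJ_t(\PP,\theta_*)\quad\text{and}\quad v(t,x)\le\cJ_t(\PP,\tau_*)\qquad\text{for all }\PP\in\cA_{t,x}.
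\end{equation}
\end{theorem}

The role of the dual cone is explained by the next result.

\begin{proposition}\label{prop:sharp}
Let $b=0$ and let $\kappa$ be constant. The following are equivalent:
\begin{itemize}
\item[(a)] Assumption \ref{ass:dyn}(ii) holds;
\item[(b)] $K+\kappa\R^{d'}=\R^d$;
\item[(c)] $\overline v$ is continuous for all payoffs satisfying Assumption \ref{ass:pay}.
\end{itemize}
\end{proposition}

\begin{remark}
The rule $\theta_*$ is due to \cite{BDP1}. Optimality of $\tau_*$ was proved in \cite{BDI} for smooth non-degenerate games with $K=\R^d$. The discussion after \cite[Thm.~2.3]{BDP2} suggests that left limits are needed in general. By \eqref{eq:opt}, they are not. We make no claim about the existence of an optimal control.
\end{remark}

\subsection{Games on a fixed probability space}
Let $\mathbb B$ be a filtered probability space with time set $[t,T]$ that satisfies the usual conditions and carries a $d'$-dimensional Brownian motion $W$. For Lipschitz coefficients, \eqref{eq:sde} has a unique solution for every adapted $\Xi$-valued process $\xi$ with $\nu_{t-}=0$ and $\E[\nu_T^m]<\infty$. Let $v^{\mathbb B}(t,x)$ be the infimum over these $\xi$ of the supremum of the expected payoff over all stopping times of $\mathbb B$.

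\begin{proposition}\label{prop:strong}
In addition to Assumptions \ref{ass:dyn} and \ref{ass:pay}, let $b,\kappa,h$ be continuous, with $b,\kappa$ Lipschitz in $x$ uniformly in $t$. Then $v^{\mathbb B}(t,x)=v(t,x)$ for every $\mathbb B$. Evaluated along the solution of \eqref{eq:sde}, each of $\theta_*$ and $\tau_*$ yields at least $v(t,x)$ against every such $\xi$.
\end{proposition}

The proof is in Appendix \ref{app:strong}. The hypotheses of \cite[Thm.~2.3]{BDP1} imply those of Proposition \ref{prop:strong}. So do those of \cite[Thm.~2.3]{BDP2}, because $K^*=\{0\}$ when $K=\R^d$.

\begin{remark}\label{rem:open}
In this comparison the stopping time in the lower value may depend on the controlled path, in line with \cite[Rem.~2.5]{BDP1}. The displayed definition of the lower value in \cite{BDP1} can also be read as requiring one stopping time of $\mathbb B$ for all controls. With that reading a value need not exist, even under the assumptions of \cite{BDP1}; see Appendix \ref{app:open}.
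\end{remark}

\subsection{Challenges with measurable coefficients}
The proofs in \cite{BDP1,BDP2} compare two solutions driven by the same noise. Here no such comparison is available. Nor can the Krylov--Safonov estimate be applied to $X$, since a singular control can keep $X$ away from a set of positive measure.

We work with $U=X-\xi$ instead. The gradient constraint gives
\[
v(s,U_s)\le v(s,X_s)+f(s)\nu_s,
\]
and over a short time the last term is close to the cost already paid. Hence, under a nearly optimal control, the mean of $v(s,U_s)$ can hardly exceed its initial value. The process $U$ is a continuous It\^o process, but two difficulties remain. Its coefficients are evaluated at $X$, which may be far away, and its noise may degenerate outside $K^*$. The first is resolved in Proposition \ref{prop:osc}, where a large displacement is seen to cost more than the local supremum of $v$. The second is resolved in Proposition \ref{prop:hit}.

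\subsection{Notation}
Multiplying $f,g,h$ by $e^{-rt}$ preserves all hypotheses, including those in Theorem \ref{thm:main}(iv). It turns the game into an undiscounted one whose upper and lower values are multiplied by $e^{-rt}$. We therefore take $r=0$. Assumptions \ref{ass:dyn} and \ref{ass:pay} are in force, and $v$ \emph{denotes the upper value}, until Theorem \ref{thm:main} is proved.

For $s\in[t,T]$ we put
\[
I^t_s=\int_t^sh(u,X_u)\,\ud u+\int_{[t,s]}f(u)\,\ud\nu_u,\qquad G^t_s=g(s,X_s)+I^t_s,
\]
and we omit the superscript when $t$ is fixed. With $\cV_t(\PP)=\sup_{\tau\in\cT^0_t}\E^\PP[G^t_\tau]$ we have $v(t,x)=\inf_{\PP\in\cA_{t,x}}\cV_t(\PP)$. Finally,
\[
\omega_f(\delta)=\sup\{f(s)-f(u):0\le s-u\le\delta\}.
\]
This vanishes if $f$ is non-increasing.

\section{Properties of the admissible controls and hitting estimates}\label{sec:prop}

\begin{lemma}\label{lem:basic}
There is $C>0$ such that, for all $(t,x)$ and $\PP\in\cA_{t,x}$,
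\begin{equation}\label{eq:mom}
\E^\PP\Big[\sup_{s\le T}(|U_s|+|X_s|)^m\Big]\le C\big(1+|x|^m+\E^\PP[\nu_T^m]\big).
\end{equation}
In particular $\sup_sG_s$ is integrable, and $\cV_t(\PP)\le c(1+|x|^\beta)$ if $\PP$ is uncontrolled. The function $v$ satisfies (ii) and (iii) of Theorem \ref{thm:main}.
\end{lemma}

\begin{proof}
We have $|X|\le|U|+\nu$. Stop $U$ on leaving a large ball, apply the Burkholder--Davis--Gundy and Gronwall inequalities, and let the radius tend to infinity. This gives \eqref{eq:mom}. The next two claims follow from $\beta\le m$ and Jensen's inequality, and they give the upper bound on $v$.

By Assumption \ref{ass:pay}(ii), $G_t=g(t,x+\xi_t)+f(t)|\xi_t|\ge g(t,x)$. Hence $v\ge g$, and an uncontrolled law gives equality at $t=T$.

Let $z\in K$ and $\PP\in\cA_{t,x+z}$. The adapted map $(U,\xi)\mapsto(U-z,\xi+z\one_{[t,T]})$ sends $\PP$ to an element of $\cA_{t,x}$. It leaves $X$ unchanged on $[t,T]$ and increases $G$ by at most $f(t)|z|$. This proves (iii).
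\end{proof}

We use the following selection theorem \cite[Props.~7.47 and 7.50]{BS}. Let $B$ be a Borel subset of a product of two standard Borel spaces, with non-empty sections $B_y$, and let $F:B\to[0,\infty)$ be Borel. Then $y\mapsto\inf_{B_y}F(y,\cdot)$ is universally measurable, and for every $\eta>0$ there is a universally measurable choice of $\eta$-minimisers.

\begin{lemma}\label{lem:meas}
There is a sequence $(\tau_j)$ of $(\cF_s)$-stopping times such that
\begin{equation}\label{eq:count}
\cV_t(\PP)=\sup_j\E^\PP[G^t_{\tau_j\vee t}]\qquad\text{for all }(t,x)\text{ and }\PP\in\cA_{t,x}.
\end{equation}
The function $v$ is universally measurable. For $\eta>0$ there are universally measurable choices $\QQ^\eta_{t,x},\QQ^0_{t,x}\in\cA_{t,x}$ such that $\cV_t(\QQ^\eta_{t,x})\le v(t,x)+\eta$ and $\QQ^0_{t,x}$ is uncontrolled.
\end{lemma}

\begin{proof}
For each $q\in\mathbb Q_T\coloneqq(\mathbb Q\cap[0,T])\cup\{T\}$ fix a countable algebra $\mathcal G_q$ generating $\cF_q$. Let $(\tau_j)$ enumerate the times $T\wedge\min\{q_i:\omega\in A_i\}$ formed from finitely many $q_i\in\mathbb Q_T$ and $A_i\in\mathcal G_{q_i}$. Every $\tau\in\cT^0_t$ is a decreasing limit of $(\cF_s)$-stopping times with finitely many values in $\mathbb Q_T$. Each of these agrees with some $\tau_j$ outside an event of arbitrarily small probability. Since $G$ is right-continuous with integrable supremum, \eqref{eq:count} follows.

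Extend $M$ by zero before $t$. Given (A1) and (A3), estimate \eqref{eq:mom} shows that (A2) is equivalent to the following condition: $\E^\PP[\sup_s|U_s|^m]<\infty$, and every entry $L$ of $M$ and of $MM^\top-\int_t^{\cdot\vee t}a(u,X_u)\,\ud u$ is a martingale. The martingale property amounts to the countably many identities
\begin{equation}\label{eq:mart}
\E^\PP[(L_{q'}-L_q)\one_A]=0,\qquad q<q'\text{ in }\mathbb Q_T,\quad A\in\mathcal G_q.
\end{equation}
The integrands are jointly Borel in $(t,x,\omega)$. Hence $\{(t,x,\PP):\PP\in\cA_{t,x}\}$ is Borel, and so is its subset of uncontrolled laws. By \eqref{eq:count}, $\cV_t(\PP)$ is Borel on this set. The selection theorem completes the proof.
\end{proof}

Since $v$ is not yet known to be continuous, we first use dynamic programming at times with finitely many values. Fix $t<T$. A \emph{simple time} is a map $\pi$ with finitely many values in $(t,T]\cup\{\infty\}$ such that $\{\pi=s\}\in\cF_{s-}$ for each finite $s$. Let $\cF_{\pi-}$ consist of the events $A\in\cF_T$ with $A\cap\{\pi=s\}\in\cF_{s-}$ for each finite $s$. Put
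\[
\widehat Z_\pi=v(\pi,X_{\pi-})+I_{\pi-}\quad\text{on }\{\pi\le T\},\qquad \widehat Z_\pi=G_T\quad\text{on }\{\pi=\infty\}.
\]
For $\sigma\in\cT^0_t$, let $\sigma^{(n)}$ be the first point of the grid $\{t+i2^{-n}(T-t):0\le i\le2^n\}$ that is strictly larger than $\sigma$, with $\sigma^{(n)}=\infty$ if $\sigma=T$. This is a simple time.

\begin{lemma}\label{lem:dpp}
Let $\PP\in\cA_{t,x}$ and let $\pi$ be a simple time.
\begin{itemize}
\item[(a)] $\E^\PP[\widehat Z_\pi]\le\sup\{\E^\PP[G_\tau]:\tau\in\cT^0_t,\ \tau\ge\pi\wedge T\}$.
\item[(b)] For every $\eta>0$ there is $\bar\PP\in\cA_{t,x}$, equal to $\PP$ on $\cF_{\pi-}$, such that
\[
\E^{\bar\PP}[G_\tau]\le\E^\PP\big[G_\tau\one_{\{\tau<\pi\}}+\widehat Z_\pi\one_{\{\tau\ge\pi\}}\big]+\eta\qquad\text{for all }\tau\in\cT^0_t.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $s$ be a finite value of $\pi$. Define $\Theta_s:\Omega\to\Omega$ by
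\[
\Theta_s(U,\xi)=\big(U_{\cdot\vee s}+\xi_{s-},\ (\xi-\xi_{s-})\one_{[s,T]}\big).
\]
For $u\ge s$ we have $X_u\circ\Theta_s=X_u$ and $G^t_u=I^t_{s-}+G^s_u\circ\Theta_s$. Let $\PP_\omega$ be a regular conditional distribution given $\cF_{s-}$. For a.e.\ $\omega$, the moments in (A3) and \eqref{eq:mom} are finite under $\PP_\omega$, the variable $M_s$ is $\PP_\omega$-a.s.\ constant, and the identities \eqref{eq:mart} hold under $\PP_\omega$ with $q\vee s,q'\vee s$ in place of $q,q'$. Therefore $\PP_\omega\circ\Theta_s^{-1}\in\cA_{s,X_{s-}(\omega)}$.

Fix $\eta>0$. By \eqref{eq:count}, for a.e.\ $\omega$ there is a first index $j=j(\omega)$ such that
\[
v(s,X_{s-}(\omega))\le\E^{\PP_\omega}\big[G^s_{\tau_j\vee s}\circ\Theta_s\big]+\eta.
\]
Setting $j=1$ if there is no such index, we obtain an $\cF_{s-}$-measurable $j$. Put $\tau=(\tau_j\vee s)\circ\Theta_s$ on $\{\pi=s\}$ and $\tau=T$ on $\{\pi=\infty\}$. Then $\tau\in\cT^0_t$, $\tau\ge\pi\wedge T$ and $\E^\PP[\widehat Z_\pi]\le\E^\PP[G_\tau]+\eta$.

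(b) On $\{\pi\le T\}$ let $\QQ_\omega=\QQ^{\eta/2}_{\pi,X_{\pi-}}$ if the $m$-th moment of $\nu_T$ under this law is at most $k$, and let $\QQ_\omega=\QQ^0_{\pi,X_{\pi-}}$ otherwise. After a change on a null set, this kernel is $\cF_{\pi-}$-measurable. By Lemma \ref{lem:basic} and dominated convergence, we can fix $k$ so large that
\begin{equation}\label{eq:sel}
\E^\PP\big[\big(\cV_\pi(\QQ_\cdot)-v(\pi,X_{\pi-})\big)\one_{\{\pi\le T\}}\big]\le\eta.
\end{equation}
The integrand is non-negative.

For $\omega=(U,\xi)$ with $\pi(\omega)=s\le T$ and $\omega'=(U',\xi')$, let $\omega\otimes\omega'$ equal $\omega$ on $[0,s)$ and $(U_s+U'_u-U'_s,\ \xi_{s-}+\xi'_u)$ at times $u\ge s$. Let $\bar\PP$ be the law of $\omega\otimes\omega'$ under $\PP(\ud\omega)\QQ_\omega(\ud\omega')$, where paths with $\pi=\infty$ are left unchanged. Then $\bar\PP=\PP$ on $\cF_{\pi-}$, and (A1) and (A3) hold. By \eqref{eq:mom} for $\PP$ and $\QQ_\omega$, $\sup_s|U_s|^m$ is $\bar\PP$-integrable.

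To check \eqref{eq:mart} under $\bar\PP$, write
\[
L_{q'}-L_q=(L_{q'\wedge\pi}-L_{q\wedge\pi})+(L_{q'\vee\pi}-L_{q\vee\pi})\one_{\{\pi\le T\}}.
\]
After multiplication by $\one_A$, the first term is $\cF_{\pi-}$-measurable and has mean zero under $\PP$. The second has mean zero under $\QQ_\omega$ for a.e.\ fixed $\omega$. So $\bar\PP\in\cA_{t,x}$.

Finally, $\{\tau<\pi\}$ and $G_\tau\one_{\{\tau<\pi\}}$ are $\cF_{\pi-}$-measurable. If $\tau(\omega)\ge\pi(\omega)=s$, then $\tau(\omega\otimes\cdot)\in\cT^0_s$, and the $\QQ_\omega$-mean of $G_\tau(\omega\otimes\cdot)$ is at most $I_{s-}(\omega)+\cV_s(\QQ_\omega)$. The claim follows from \eqref{eq:sel}.
\end{proof}

\subsection{Some hitting estimates}
By an It\^o process with characteristics $(\hat b,\hat a)$ we mean a continuous semimartingale, on any filtered space, with drift $\int\hat b_u\,\ud u$ and quadratic covariation $\int\hat a_u\,\ud u$. We use the Krylov--Safonov estimate \cite{KS} in its occupation-time form for It\^o processes; see \cite[Sec.~4]{K23}.

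\begin{theorem}[Krylov--Safonov]\label{thm:KS}
Given $k\ge1$ and $\lambda,\Lambda,q>0$, there is $p_0>0$ with the following property. Let $(S_u)_{u\in[0,2]}$ be an It\^o process in $\R^k$ with $|S_0|\le1$, $|\hat b|+\tr\hat a\le\Lambda$ and $\hat a\ge\lambda\,\mathrm{Id}$. Let $\Gamma\subseteq[1,2]\times\{|z|<1\}$ be a Borel set of Lebesgue measure at least $q$. Then
\[
\int_1^2\PP\big((u,S_u)\in\Gamma\big)\,\ud u\ge p_0.
\]
\end{theorem}

Here $S_0$ may be random: replacing $S_u$ by $S_u-(1-u)^+S_0$ reduces the statement to $S_0=0$. If $\R^0=\{0\}$ is given unit mass, the theorem is trivially true for $k=0$.

Let $V$ be the linear span of $K$ and let $k=\dim V^\perp$. In an orthonormal basis of $V^\perp$, let $D=[0,\frac1{2d}]^k\subset V^\perp$, and denote its $k$-dimensional volume by $|D|$. For $\Gamma\subseteq\R\times V^\perp$ we write $\Gamma_u=\{z:(u,z)\in\Gamma\}$.

\begin{proposition}\label{prop:hit}
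Given $\lambda,\Lambda>0$, there are $N\ge2$ and $p\in(0,1)$, depending only on $d,K,\lambda,\Lambda$, with the following property. Let $u_0\in[0,1]$ and let $(S_u)_{u\in[u_0,3]}$ be an It\^o process in $\R^d$ with
\[
|S_{u_0}|\le1,\qquad|\hat b|+\tr\hat a\le\Lambda,\qquad\langle e,\hat ae\rangle\ge\lambda|e|^2\quad\text{for all }e\in K^*.
\]
Let $\Gamma\subseteq[2,3]\times D$ be a Borel set of $(k+1)$-dimensional measure at least $|D|/2$. Then, for each choice of sign, there is a deterministic $u_*\in[2,3]$ such that
\[
\PP\Big(S_{u_*}\in\Gamma_{u_*}\pm K,\ \sup_{u\in[u_0,3]}|S_u|<N\Big)\ge p.
\]
\end{proposition}

\begin{proof}
The hypotheses do not change when $K$ is replaced by $-K$, so we treat the plus sign. Since $K$ has non-empty interior in $V$, there is $w\in K$ such that $w+y\in K$ for all $y\in V$ with $|y|\le2$. Let $p_0$ be given by Theorem \ref{thm:KS} with $q=|D|/2$. Fix $\delta\le1/2$ such that $1/\delta$ is an integer and
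\begin{equation}\label{eq:delta}
8\Lambda^2\delta^4+4\Lambda\delta^2\le p_0/2.
\end{equation}
Tile $[2,3]\times D$ by translates of $[0,\delta^2]\times\delta D$. The set $\Gamma$ fills at least half of some tile, which we write as
\[
[u_1+\delta^2,u_1+2\delta^2]\times(z_1+\delta D).
\]
Note that $u_1-u_0\ge1/2$ and $|z_1|\le1$.

\emph{Step 1: approaching a translate of the cone.} Let $\psi(y)=\dist(y,z_1+w+K)^2$, and let $\Pi$ be the projection onto the convex set $z_1+w+K$. Then $\nabla\psi(y)=2(y-\Pi y)$ is $2$-Lipschitz and $|\nabla\psi|^2=4\psi$. Since $\Pi y+K$ lies in that convex set, $\nabla\psi(y)\in-K^*$. Apply It\^o's formula to mollifications of $\psi$ and pass to the limit. It follows that $\psi(S)$ is an It\^o process whose drift density is at most $\Lambda(1+2\sqrt{\psi(S)})$ and whose quadratic variation has density
\[
\langle\nabla\psi(S),\hat a\nabla\psi(S)\rangle\ge4\lambda\psi(S).
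\]

For $u\in[u_0,u_1]$ put
\[
\chi_u=\delta^2+2(|w|+2)^2(u_1-u)-\psi(S_u).
\]
Then $\chi_{u_0}\ge\delta^2$. On $\{\chi>0\}$ we have $\delta^2-\chi\le\psi(S)\le1+6(|w|+2)^2$. Hence, on this set, the drift density of $e^{\mu u}(\chi_u^+)^3$ is at least
\[
e^{\mu u}\big(\mu\chi^3-C\chi^2+12\lambda\delta^2\chi\big),
\]
where $C$ depends only on $|w|,\lambda,\Lambda$. Elsewhere the drift vanishes. For $\mu=C^2/(48\lambda\delta^2)$ the bracket is non-negative, so the process is a bounded submartingale. Since $\chi_{u_1}=\delta^2-\psi(S_{u_1})$, the event $A=\{\psi(S_{u_1})<\delta^2\}$ satisfies $\PP(A)\ge e^{-3\mu}$.

\emph{Step 2: the directions orthogonal to the cone.} Write $S=S^V+S^\perp$ according to $\R^d=V\oplus V^\perp$. On $A$ we have
\[
|S^\perp_{u_1}-z_1|<\delta,\qquad\dist(S^V_{u_1},w+K)<\delta.
\]
Because $V^\perp\subseteq K^*$, Theorem \ref{thm:KS} applies under $\PP(\cdot\,|A)$ to $\delta^{-1}(S^\perp_{u_1+\delta^2u}-z_1)$, $u\in[0,2]$. It yields $u_*\in[u_1+\delta^2,u_1+2\delta^2]$ with $\PP(S^\perp_{u_*}\in\Gamma_{u_*}|A)\ge p_0$. By \eqref{eq:delta} and Chebyshev's inequality, $\PP(|S_{u_*}-S_{u_1}|>1\,|A)\le p_0/2$. On $A\cap\{|S_{u_*}-S_{u_1}|\le1\}$ the choice of $w$ gives $S^V_{u_*}\in K$. Therefore
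\[
\PP(S_{u_*}\in\Gamma_{u_*}+K)\ge e^{-3\mu}p_0/2=:2p.
\]
By Doob's inequality there is $N\ge2$, depending only on $\Lambda$ and $p$, such that $\PP(\sup_u|S_u|\ge N)\le p$. This completes the proof.
\end{proof}

\section{Regularity of the value and optimal stopping rules}\label{sec:value}

\subsection{Decay of oscillations}
For a base point $(t_0,x_0)$ and $\varrho>0$, let
\[
Q_\varrho=\{(t,x)\in\R^{d+1}_{0,T}:t_0\le t\le t_0+\varrho^2,\ |x-x_0|\le\varrho\}.
\]

\begin{proposition}\label{prop:osc}
For every $R>0$ there are $N\ge2$, $\gamma\in(0,1)$ and $C>0$ such that, for all $t_0\in[0,T]$, $|x_0|\le R$ and $\varrho\le1/(2N)$,
\begin{equation}\label{eq:osc}
\osc_{Q_\varrho}v\le\gamma\osc_{Q_{2N\varrho}}v+\Big(\sup_{Q_{2N\varrho}}g-\inf_{Q_{2N\varrho}}v\Big)^++C\big(\varrho+\omega_f(3\varrho^2)\big).
\end{equation}
\end{proposition}

\begin{proof}
Choose $\ell>0$ such that
\begin{equation}\label{eq:ell}
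\ell\min f\ge\sup\{v(t,x):t\in[0,T],\ |x|\le R+1\}.
\end{equation}
Let $\lambda=1\wedge\lambda_{R+1+\ell}$, and let $\Lambda\ge d$ bound $|b|+\tr a$ for $|x|\le R+1+\ell$. Take $N$ and $p$ from Proposition \ref{prop:hit}. We abbreviate
\[
Q=Q_{2N\varrho},\quad v_+=\sup_Qv,\quad v_-=\inf_Qv,\quad v_0=\tfrac12(v_++v_-),\quad\Delta=\Big(\sup_Qg-v_-\Big)^+.
\]

\emph{Step 1: two alternatives.} Let $(t,x)\in Q_\varrho$ with $t<T$, and let $\PP\in\cA_{t,x}$. Put
\[
\zeta=T\wedge\inf\{u\ge t:|U_u-x_0|>N\varrho\text{ or }\nu_u>\ell\}.
\]
On a product extension carrying an independent $d$-dimensional Brownian motion $B$, let
\[
\widetilde U_u=U_{u\wedge\zeta}+B_u-B_{u\wedge\zeta},\qquad u\ge t.
\]
Before $\zeta$ we have $|X|\le R+1+\ell$. Hence Proposition \ref{prop:hit} applies to $S_u=\varrho^{-1}(\widetilde U_{t_0+\varrho^2u}-x_0)$, with $u_0=(t-t_0)/\varrho^2$.

We claim that one of two alternatives holds, the same one for all such $(t,x)$ and $\PP$. In both, there are a deterministic $s\in(t,T]$ with $s\le t_0+3\varrho^2$ and an event $H$ of probability at least $p$ on which $\sup_{u\in[t,s]}|\widetilde U_u-x_0|<N\varrho$. The alternatives are
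\begin{align}
v(s,\widetilde U_s)&\ge v_0-C\varrho&&\text{on }H,\label{eq:plus}\\
v(s,\widetilde U_s)&\le v_0+\Delta+C\varrho&&\text{on }H.\label{eq:minus}
\end{align}

Suppose first that $t_0+3\varrho^2\le T$. The function $(u,z)\mapsto v(t_0+\varrho^2u,x_0+\varrho z)$ is Lebesgue measurable on $[2,3]\times D$, by Lemma \ref{lem:meas}. So there is a Borel set $\Gamma$ of measure at least $|D|/2$ on which it is either always $\ge v_0$ or always $\le v_0$. Apply Proposition \ref{prop:hit} with the plus sign in the first case and the minus sign in the second, and put $s=t_0+\varrho^2u_*$. On the resulting event,
\[
\widetilde U_s=x_0+\varrho z\pm y,\qquad z\in\Gamma_{u_*},\quad y\in K,\quad|y|\le(N+1)\varrho.
\]
The gradient constraint on $v$ from Lemma \ref{lem:basic} gives \eqref{eq:plus} or \eqref{eq:minus}, respectively.

If $t_0+3\varrho^2>T$, take $s=T$ and $H=\{\sup_u|S_u|<N\}$. Then \eqref{eq:minus} holds because $v(T,\cdot)=g(T,\cdot)$ and $g\le v_-+\Delta$ on $Q$. This proves the claim.

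In the next two steps we use the simple times $\pi_n=s\wedge\zeta^{(n)}$. On $\{\zeta\ge s\}$ they equal $s$. On $\{\zeta<s\}$ they exceed $\zeta$ and decrease to it. By continuity of $U$, almost surely $(u,U_u)\in Q$ for all $u\in[t,\pi_n]$ once $n$ is large.

\emph{Step 2: alternative \eqref{eq:plus} raises the infimum.} Let $\PP\in\cA_{t,x}$ be arbitrary. If $\nu_{\pi_n-}>\ell$, then $\widehat Z_{\pi_n}\ge v_+$ by \eqref{eq:ell}, since $v,h\ge0$. If $\nu_{\pi_n-}\le\ell$, we use $\xi_{\pi_n-}\in K$ and the gradient constraint to get
\[
v(\pi_n,U_{\pi_n})\le v(\pi_n,X_{\pi_n-})+f(\pi_n)\nu_{\pi_n-}\le\widehat Z_{\pi_n}+\ell\omega_f(3\varrho^2).
\]
Consequently $\liminf_n\widehat Z_{\pi_n}\ge v_--\ell\omega_f(3\varrho^2)$ a.s.

On $H$ this bound improves. If $\zeta\ge s$, then $\pi_n=s$ and $U_s=\widetilde U_s$, so \eqref{eq:plus} applies. If $\zeta<s$, then $|U_\zeta-x_0|<N\varrho$. This forces $\nu_u>\ell$ for all $u>\zeta$, and so $\nu_{\pi_n-}>\ell$. In both cases
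\[
\widehat Z_{\pi_n}\ge v_0-C\varrho-\ell\omega_f(3\varrho^2)\qquad\text{on }H.
\]
Lemma \ref{lem:dpp}(a) gives $\cV_t(\PP)\ge\E^\PP[\widehat Z_{\pi_n}]$. We apply Fatou's lemma and take the infimum over $\PP$:
\[
v(t,x)\ge v_-+\tfrac p2(v_+-v_-)-C\varrho-\ell\omega_f(3\varrho^2).
\]
This holds on all of $Q_\varrho$, since alternative \eqref{eq:plus} was selected only when $t_0+3\varrho^2\le T$.

\emph{Step 3: alternative \eqref{eq:minus} lowers the supremum.} Let $\PP$ be uncontrolled. Then $X=U$, and $\zeta\ge s$ on $H$. By Lemma \ref{lem:dpp}(b),
\[
v(t,x)\le\E^\PP\Big[\widehat Z_{\pi_n}\vee\sup_{t\le u<\pi_n}G_u\Big].
\]
For large $n$ the running payoff up to $\pi_n$ is at most $C\varrho^2$, and $g\le v_-+\Delta$ along the path. Thus the upper limit of the integrand is at most $v_++\Delta+C\varrho$ a.s., and at most $v_0+\Delta+C\varrho$ on $H$. The integrand is dominated by a multiple of $1+\sup_u|X_u|^\beta$. Hence
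\[
v(t,x)\le v_+-\tfrac p2(v_+-v_-)+\Delta+C\varrho.
\]
The same bound holds at points of $Q_\varrho$ with $t=T$, where $v=g\le v_-+\Delta$.

Under either alternative we obtain \eqref{eq:osc} with $\gamma=1-p/2$.
\end{proof}

\begin{corollary}\label{cor:cont}
The function $v$ satisfies (i) and (iv) of Theorem \ref{thm:main}.
\end{corollary}

\begin{proof}
Let $E(\varrho)$ be the sum of the last two terms in \eqref{eq:osc}. Since $v\ge g$, the first of them is at most the oscillation of $g$ on $Q_{2N\varrho}$. Thus $E(\varrho)\to0$ as $\varrho\to0$, uniformly over base points with $|x_0|\le R$. For $\varrho_0\le1/(2N)$ and $\varrho_j=(2N)^{-j}\varrho_0$, iteration gives
\begin{equation}\label{eq:iter}
\osc_{Q_{\varrho_j}}v\le\gamma^j\osc_{Q_{\varrho_0}}v+\sum_{i=1}^j\gamma^{j-i}E(\varrho_i).
\end{equation}
The right-hand side tends to zero uniformly. Two points $(t,x)$ and $(t',x')$ with $t\le t'$ lie in the cylinder with base $(t,x)$ and radius $|x-x'|\vee\sqrt{t'-t}$. This proves continuity.

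If $E(\varrho)\le C\varrho^\alpha$ for some $\alpha>0$, the right-hand side of \eqref{eq:iter} decays geometrically, which gives H\"older continuity. With $f$ as in (iv), such a bound holds when $g$ is locally H\"older continuous. It also holds, for small $\varrho_0$, near any point where $v>g$. Indeed, by continuity, $\sup g<\inf v$ on a neighbourhood of that point, so the middle term of \eqref{eq:osc} vanishes.
\end{proof}

\subsection{Optimality of the entry times}
Fix $(t,x)$ with $t<T$ and put
\[
Y_s=(v-g)(s,X_s)\ge0,\qquad Z_s=G_s+Y_s=v(s,X_s)+I_s.
\]
By Corollary \ref{cor:cont} these processes are c\`adl\`ag. We have $Y_T=0$, and $\sup_sZ_s$ is integrable under every $\PP\in\cA_{t,x}$. The gradient constraints on $g$ and $v$ give
\begin{equation}\label{eq:jumps}
G_{s-}\le G_s,\quad Z_{s-}\le Z_s\quad(s>t),\qquad G_t\ge g(t,x),\quad Z_t\ge v(t,x).
\end{equation}
For $\sigma\in\cT^0_t$ and $\eps>0$ let
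\[
\sigma^\eps=\inf\{s\ge\sigma:Y_s<\eps\}\in\cT^0_t.
\]
Then $Y\ge\eps$ on $[\sigma,\sigma^\eps)$ and $Y_{\sigma^\eps}\le\eps$.

\begin{lemma}\label{lem:sub}
For all $\PP\in\cA_{t,x}$, $\sigma\in\cT^0_t$ and $\eps>0$ we have $\E^\PP[Z_\sigma]\le\E^\PP[Z_{\sigma^\eps}]$.
\end{lemma}

\begin{proof}
For $\QQ\in\cA_{t,x}$ and $\tau\in\cT^0_t$ write
\[
\Sigma^\QQ(\tau)=\sup\{\E^\QQ[G_{\tau'}]:\tau'\in\cT^0_t,\ \tau'\ge\tau\}.
\]
By continuity of $v$, $\widehat Z_{\tau^{(n)}}\to Z_\tau$. Lemma \ref{lem:dpp}(a) therefore gives
\begin{equation}\label{eq:ZS}
\E^\QQ[Z_\tau]\le\Sigma^\QQ(\tau).
\end{equation}
Put $\zeta=\sigma^\eps$, and let $(\rho_i)$ be a maximising sequence for $\Sigma^\QQ(\sigma)$. By \eqref{eq:ZS},
\[
\Sigma^\QQ(\sigma)\ge\Sigma^\QQ(\rho_i)\ge\E^\QQ[G_{\rho_i}]+\eps\,\QQ(\rho_i<\zeta).
\]
Hence $\QQ(\rho_i<\zeta)\to0$. As $\sup_sG_s$ is integrable, $(\rho_i\vee\zeta)$ is also a maximising sequence. Thus
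\begin{equation}\label{eq:wait}
\E^\QQ[Z_\sigma]\le\Sigma^\QQ(\sigma)=\Sigma^\QQ(\zeta).
\end{equation}

Now take for $\QQ$ the law $\bar\PP$ of Lemma \ref{lem:dpp}(b) with $\pi=\zeta^{(n)}$. Since $\sigma<\pi$, the variable $Z_\sigma$ is $\cF_{\pi-}$-measurable. Using \eqref{eq:wait}, $G\le Z$ and \eqref{eq:jumps}, we get
\[
\E^\PP[Z_\sigma]=\E^{\bar\PP}[Z_\sigma]\le\Sigma^{\bar\PP}(\zeta)\le\E^\PP\Big[\sup_{\zeta\le s\le\zeta^{(n)}\wedge T}Z_s\Big]+\eta.
\]
Let $n\to\infty$ and $\eta\to0$. Right-continuity and dominated convergence give the claim.
\end{proof}

\begin{proposition}\label{prop:opt}
Both inequalities in \eqref{eq:opt} hold.
\end{proposition}

\begin{proof}
For $t=T$ they follow from $G_T\ge g(T,x)$. Let $t<T$, fix $\PP\in\cA_{t,x}$ and write $\E=\E^\PP$.

\emph{The rule $\theta_*$.} If $v(t,x)=g(t,x)$, then $\theta_*=t$ and \eqref{eq:jumps} gives the claim. Otherwise let $\theta_j=\inf\{s\ge t:Y_s<1/j\}$. These times are bounded by $\theta_*$ and increase to a limit $\theta$. Since $Y_{\theta_j}\le1/j$, either $Y_\theta=0$ or $Y_{\theta-}=0$. Hence $\theta=\theta_*$. By \eqref{eq:jumps} and Lemma \ref{lem:sub},
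\[
v(t,x)\le\E[Z_t]\le\E[Z_{\theta_j}]\le\E[G_{\theta_j}]+1/j.
\]
The variables $G_{\theta_j}$ converge to $G_{\theta_*}$ or to $G_{\theta_*-}\le G_{\theta_*}$. Dominated convergence yields $v(t,x)\le\E[G_{\theta_*}]$.

\emph{The rule $\tau_*$.} By right-continuity, $Y_{\tau_*}=0$. Consider
\[
\mathcal S=\{\sigma\in\cT^0_t:\sigma\le\tau_*\text{ a.s. and }\E[Z_\sigma]\ge v(t,x)\}.
\]
By \eqref{eq:jumps} and dominated convergence, $\mathcal S$ contains $t$ and is closed under increasing limits. By Lemma \ref{lem:sub}, it is closed under $\sigma\mapsto\sigma^\eps$. Starting from $\sigma_1=t$, choose $\sigma_{j+1}\in\mathcal S$ with $\sigma_{j+1}\ge\sigma_j$ and
\[
\E[\sigma_{j+1}]\ge\sup\{\E[\sigma]:\sigma\in\mathcal S,\ \sigma\ge\sigma_j\}-1/j.
\]
The limit $\bar\sigma$ belongs to $\mathcal S$, and every $\sigma\in\mathcal S$ with $\sigma\ge\bar\sigma$ equals $\bar\sigma$ a.s. In particular $\bar\sigma^\eps=\bar\sigma$ a.s.\ for every $\eps>0$. Hence $Y_{\bar\sigma}=0$, so $\bar\sigma=\tau_*$ a.s. It follows that $v(t,x)\le\E[Z_{\tau_*}]=\E[G_{\tau_*}]$.
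\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:opt} gives \eqref{eq:opt}, and therefore
\[
\overline v(t,x)\le\inf_{\PP\in\cA_{t,x}}\cJ_t(\PP,\tau_*)\le\underline v(t,x)\le\overline v(t,x).
\]
So the value exists. Properties (ii) and (iii) are in Lemma \ref{lem:basic}, and (i) and (iv) are in Corollary \ref{cor:cont}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By compactness of the unit sphere, (a) means that $K^*\cap\ker\kappa^\top=\{0\}$. This intersection is the dual of the convex cone $K+\kappa\R^{d'}$. By separation, it is trivial exactly when (b) holds. Theorem \ref{thm:main} shows that (a) implies (c).

If (a) fails, take $e\ne0$ in the intersection and let $f=1$, $g=0$ and $h(t,x)=\one_{\{\langle e,x\rangle>0\}}$. The process $\langle e,X\rangle$ is non-decreasing under every control and constant under the uncontrolled law. Hence, for any discount rate $r$,
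\[
\overline v(t,x)=\one_{\{\langle e,x\rangle>0\}}\int_0^{T-t}e^{-rs}\,\ud s.
\]
This function is discontinuous, so (c) fails.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:strong}}\label{app:strong}

The case $t=T$ is immediate, so let $t<T$. For a control $\xi$ on $\mathbb B$, the law of $(X-\xi,\xi)$ lies in $\cA_{t,x}$, and elements of $\cT_t$ induce stopping times of $\mathbb B$. This gives $v^{\mathbb B}\ge v$. Together with \eqref{eq:opt} it also gives the assertion about $\theta_*$ and $\tau_*$.

Conversely, by the representation of continuous local martingales as stochastic integrals \cite[Sec.~4.5]{SV}, every $\PP\in\cA_{t,x}$ is realised by a solution of \eqref{eq:sde} on the product of $\Omega$ with a Wiener space. The independent factor does not increase the stopper's supremum. To see this, approximate a stopping time from above by finitely valued stopping times of the product filtration and apply Fubini's theorem. Thus $v=\inf_{\mathbb B}v^{\mathbb B}$, and it remains to show that $v^{\mathbb B}$ does not depend on $\mathbb B$.

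\emph{Discrete games.} Fix $\ell,n\in\mathbb N$ and put $s_i=t+i2^{-n}(T-t)$. Restrict both players to act at the times $s_i$, and require $\nu_T\le\ell$. Let $w_{n,\ell}$ be the upper value of this game. Denote by $X^{i,y}$ the uncontrolled solution started at $(s_i,y)$. For $y\in\R^d$ and $c\in[0,\ell]$, define $F_{2^n}(y,c)=g(T,y)$ and, recursively,
\begin{align*}
H_i(y,c)&=\E\Big[\int_{s_i}^{s_{i+1}}h(u,X^{i,y}_u)\,\ud u+F_{i+1}(X^{i,y}_{s_{i+1}},c)\Big],\\
F_i(y,c)&=\min_{z\in K,\,|z|\le c}\Big\{f(s_i)|z|+\max\big\{g(s_i,y+z),\,H_i(y+z,c-|z|)\big\}\Big\}.
\end{align*}
These functions are continuous with polynomial growth, and the minima have Borel selectors. By backward induction, for any control in the restricted class the discrete Snell envelope of $(G_{s_i})$ is at least
\[
F_i(X_{s_i-},\ell-\nu_{s_i-})+I_{s_i-},
\]
where $I_{t-}=0$. Equality holds for the control given by the selectors. So $w_{n,\ell}=F_0(x,\ell)$, which does not depend on $\mathbb B$. We finish by proving
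\begin{equation}\label{eq:disc}
v^{\mathbb B}(t,x)=\inf_\ell\limsup_{n\to\infty}w_{n,\ell}.
\end{equation}

\emph{The inequality $\le$.} For controls with $\nu_T\le\ell$, all moments of $\sup_s|X_s|$ are bounded and $U=X-\xi$ satisfies $\E|U_s-U_u|^4\le C|s-u|^2$, uniformly in the control. If the control acts only at grid times, it follows that
\[
e_n\coloneqq\max_i\osc_{s\in[s_i,s_{i+1})}g(s,X_s)
\]
tends to zero in $L^1$, uniformly in the control. Let $\tau'$ be the first grid time not smaller than a stopping time $\tau$. Since $I$ is non-decreasing and $G$ has no downward jumps, $G_\tau\le G_{\tau'}+e_n$. Hence $v^{\mathbb B}\le\limsup_nw_{n,\ell}$ for every $\ell$.

\emph{The inequality $\ge$.} Given $\xi$, freeze it at its left limit from the time $\inf\{s:\nu_s>\ell\}$ onwards. The resulting control $\xi^\ell$ has variation at most $\ell$. By the Lipschitz condition,
\[
\E\Big[\sup_s|X^\ell_s-X_s|^m\Big]\le C\,\E\big[\nu_T^m\one_{\{\nu_T>\ell\}}\big]\to0.
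\]
As $g,h$ are continuous and $\beta\le m$, we get $\E[\sup_s|G^\ell_s-G_s|]\to0$. It is therefore enough to consider controls with $\nu_T\le\ell$ for some $\ell$.

For such a control, let $\xi^n_s=\xi_{s_i}$ on $[s_i,s_{i+1})$ and $\xi^n_T=\xi_T$. Its increments lie in $K$ and its variation is at most $\ell$. Gronwall's inequality gives
\[
\E\Big[\sup_s|U^n_s-U_s|^2\Big]\le C\,\E\int_t^T|\xi^n_s-\xi_s|^2\,\ud s\le C\ell^22^{-n}.
\]
Thus $X^n\to X$ in $\ud s\otimes\ud\PP$-measure, and $\max_i|X^n_{s_i}-X_{s_i}|\to0$ in probability. At each grid time, the accumulated cost of $\xi^n$ exceeds that of $\xi$ by at most $\ell\omega_f(2^{-n}T)$. With the moment bounds, this yields $\E[\max_i(G^n_{s_i}-G_{s_i})^+]\to0$. Hence $\limsup_nw_{n,\ell}\le\sup_\tau\E[G_\tau]$, and \eqref{eq:disc} follows. \qed

\section{Stopping times that ignore the control}\label{app:open}

We give the example announced in Remark \ref{rem:open}. Let $d=d'=2$, $K=\R\times\{0\}$, $T=5$ and $r=0$, and start at $(t,x)=(0,0)$. Take $\kappa=\eps\,\mathrm{Id}$, $f=\eps$, $h=0$ and $b(x)=(0,\phi(x_1))$, where $\phi$ is smooth, $|\phi|\le1$ and $\phi(y)=\operatorname{sign}y$ for $|y|\ge1$. With $k(s)=(1-4|s|)^+$ and $\psi(y)=1\wedge(y+2)^+$, put
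\[
g(s,x)=k(s-3)\psi(x_2)+k(s-4)\psi(-x_2)\in[0,1].
\]
These data satisfy \cite[Assumptions~2.1 and 2.2]{BDP1}.

Against any control, the stopper can stop at time $3$ if the second coordinate satisfies $X^2_3\ge-1$, and at time $4$ otherwise. On $\{\eps|W_4-W_3|\le1\}$ this yields $g=1$. So the upper value is at least $1-o(1)$ as $\eps\to0$.

Now fix one stopping time $\tau$ of $\mathbb B$, and consider the two controls that jump by $(\pm2,0)$ at time zero and then do nothing. Each costs $2\eps$. On $A=\{\eps\sup_{s\le5}|W_s|\le1/2\}$ they give $X^2_s=\pm s+\eps W^2_s$. Hence, on $A$, the stopping payoff is at most $\one_{\{\tau\le7/2\}}$ for the plus sign and at most $\one_{\{\tau>7/2\}}$ for the minus sign. One of the two controls therefore has expected payoff at most $\frac12+\PP(A^c)+2\eps$. This bound does not depend on $\tau$ and tends to $\frac12$. For small $\eps$, the lower value over stopping times that ignore the control is thus strictly smaller than the upper value.

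\end{document}
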